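\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{mytheo}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycor}{Corollary}[section]
\newtheorem{myprop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{mydef}{Definition}[section]
\newtheorem{myrem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\B}{\mathbf{B}}

\begin{document}

\title[A short proof of the RIP of block diagonal matrices]{A Short Proof of the Restricted Isometry Property of Block Diagonal Matrices with $\varphi$-Sub-Gaussian Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the theorem of Chen, Dai and Ding on the group restricted isometry property of block diagonal matrices with $\varphi$-sub-Gaussian entries. It uses one truncation, one Chernoff bound and one net, and it improves the main term in the number of measurements. The originally stated dependence on the failure probability holds only for sub-Gaussian entries. We prove it in that case, and we prove the general case with the necessary correction.
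\end{abstract}

\maketitle

\section{Introduction}

Compressed sensing aims to recover a sparse vector from a small number of linear measurements. The usual sufficient condition for recovery is the restricted isometry property (RIP) of Cand\`es and Tao \cite{CT}, which asks that the measurement matrix nearly preserve the length of every sparse vector. Eldar and Mishali \cite{EM} adapted it to vectors whose nonzero coordinates occur in groups.

When separate sensors observe separate parts of a signal, the measurement matrix is block diagonal. For sub-Gaussian blocks, Park et al.\ \cite{PYRW} proved concentration at a fixed vector, Eftekhari et al.\ \cite{EYRW} proved the RIP, and Koep et al.\ \cite{KBM} proved the group-RIP. The last two results rest on the chaining bound for chaos processes of Krahmer et al.\ \cite{KMR}. Chen, Dai and Ding \cite[Theorem 3.3]{CDD} extended the group-RIP to $\varphi$-sub-Gaussian entries. They first derive a uniform Hanson--Wright inequality from decoupling, moment bounds for Weibull chaos and generic chaining, building on \cite{DSUW}. They then estimate two chaining functionals by Dudley's integral and the Maurey-type covering bounds of \cite{KBM}. Later, Dai et al.\ \cite{DDW} treated subexponential blocks by a net argument, but for an $\ell_1/\ell_2$ variant of the property, which does not give the Euclidean one.

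In this paper we prove the theorem of Chen, Dai and Ding without chaining, decoupling or any Hanson--Wright inequality. (Their uniform inequality is bypassed, not reproved.) The obstacle to a plain union bound is that a few large entries make the tail at a fixed vector too heavy. However, these entries are the same for every vector, so their contribution can be bounded once, outside the union bound. What remains is a sum of independent variables to which Chernoff's method applies.

The statement in \cite{CDD} needs a correction. It asks for a number of rows that is linear in $\log(1/\eta)$, where $\eta$ is the failure probability, and we show that this forces the entries to be sub-Gaussian. In general a term of order $\log^2(1/\eta)$ must be added. The argument of \cite{CDD} produces this term as well, but it is omitted from the statement there. We prove the corrected theorem for every $\varphi$ and the original bound for sub-Gaussian entries, both with a smaller main term.

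The ingredients are classical. Deriving the RIP from concentration on a net is the method of Baraniuk et al.\ \cite{BDDW}. Truncation is combined with Bernstein's inequality and a net in Adamczak et al.\ \cite[Section 6]{ALLPT}, following an idea of Bourgain \cite{Bou}; there the inner products are truncated, so the remainder depends on the vector. Truncation of the entries, with a norm bound on the remainder, is used for instance by Oymak and Tropp \cite{OT}. Our contribution is to observe that truncation of the entries, used through \eqref{eq:cap} below, is enough for the whole theorem.

\subsection{Organization of the paper}
Section 2 fixes notation and recalls three elementary lemmas. Section 3 proves a deviation inequality on finite sets, deduces the group-RIP, and shows that the correction is necessary.

\section{Preliminaries}

\subsection{Notations}
For a real or complex random variable $\xi$ and $0<\alpha\le2$, put
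\[
\|\xi\|_{L_p}=(\E|\xi|^p)^{1/p},\qquad
\|\xi\|_{\psi_\alpha}=\inf\{K>0:\E\exp(|\xi/K|^\alpha)\le2\}.
\]
The variable is $\alpha$-subexponential if $\|\xi\|_{\psi_\alpha}<\infty$, and sub-Gaussian if this holds with $\alpha=2$.

Throughout, $D=dL$ and
\[
\B=\operatorname{diag}(\Phi_1,\dots,\Phi_L)\in\mathbb R^{mL\times D},\qquad \Phi_l\in\mathbb R^{m\times d}.
\]
By the \emph{entries} we mean the $mD$ entries of the blocks. They are independent, with mean zero and variance one, and need not be identically distributed. A vector $z\in\mathbb C^D$ is split into blocks $z^1,\dots,z^L\in\mathbb C^d$. When the entries have $\psi_\alpha$-norm at most $K$, the constants $C,C_1,C_2$ and those implicit in $\lesssim$ depend only on $\alpha$ and $K$. We write
\[
\beta=2/\alpha-1\ge0 .
\]

\subsection{$\varphi$-sub-Gaussian variables}
Let $\varphi$ be an Orlicz $N$-function: it is even, convex and positive away from $0$, and $\varphi(x)/x$ tends to $0$ at $0$ and to $\infty$ at $\infty$. One usually assumes also the $Q$-condition $\liminf_{x\to0}\varphi(x)/x^2>0$; see \cite{BK}.

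\begin{mydef}
A centered random variable $\xi$ is $\varphi$-sub-Gaussian with norm at most $\tau$ if $\E e^{\lambda\xi}\le e^{\varphi(\tau\lambda)}$ for all $\lambda\in\mathbb R$.
\end{mydef}

As in \cite{CDD}, we use this assumption only through subexponential tails.

\begin{mylem}\label{lem:phi}
Such a variable satisfies $\|\xi\|_{\psi_1}\le r\tau$, where $r=1+\varphi(1)/\log2$.
\end{mylem}

\begin{proof}
Taking $\lambda=\pm1/\tau$ gives $\E e^{|\xi|/\tau}\le2e^{\varphi(1)}=2^r$. By Jensen's inequality, $\E e^{|\xi|/(r\tau)}\le2$.
\end{proof}

\subsection{Sums of independent variables}

\begin{mylem}\label{lem:sum}
Let $\zeta_1,\dots,\zeta_d$ be independent integrable real variables, let $a\in\mathbb C^d$, and put $S=\sum_ja_j(\zeta_j-\E\zeta_j)$. Then, with an absolute constant $C$,
\[
\|S\|_{\psi_2}\le C\|a\|_2\max_j\|\zeta_j\|_{\psi_2},\qquad
\|S\|_{L_8}\le C\|a\|_2\max_j\|\zeta_j\|_{L_8}.
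\]
\end{mylem}

\begin{proof}
Treating real and imaginary parts separately, we may take $a$ real. The first bound is Hoeffding's inequality \cite[Proposition 2.6.1 and Lemma 2.6.8]{V}. For the second, symmetrization and Khintchine's inequality give $\|S\|_{L_8}^2\le C\|\sum_ja_j^2\zeta_j^2\|_{L_4}\le C\sum_ja_j^2\|\zeta_j\|_{L_8}^2$.
\end{proof}

\subsection{Nets}

\begin{mylem}\label{lem:net}
There is a set $\mathcal N$ of at most $9^{2n}$ unit vectors in $\mathbb C^n$ such that every Hermitian $n\times n$ matrix $M$ has operator norm $\|M\|\le2\max_{y\in\mathcal N}|y^*My|$.
\end{mylem}

\begin{proof}
By comparison of volumes, the unit sphere of $\mathbb R^{2n}$ has a $1/4$-net $\mathcal N$ of this size \cite[Corollary 4.2.13]{V}. For unit vectors with $\|x-y\|_2\le1/4$ we have $|x^*Mx-y^*My|\le\|M\|/2$. Choose $x$ with $|x^*Mx|=\|M\|$.
\end{proof}

\section{Main Results and Proofs}

\subsection{A deviation inequality on finite sets}
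Let $z$ be a unit vector whose blocks have length at most $\rho$. Sambale's Hanson--Wright inequality \cite{Sam} bounds $|\|\B z\|_2^2-m|$ by a multiple of $\rho\sqrt{mt}+\rho^2t^{1+\beta}$ with probability at least $1-2e^{-t}$. A union bound over $e^h$ vectors then costs $\rho^2h^{1+\beta}$, which is too much for the theorem of \cite{CDD}. The following result, proved directly, replaces the factor $h^\beta$ by a power of a logarithm.

\begin{mytheo}\label{thm:finite}
Let $0<\alpha\le2$, and suppose that the entries have $\psi_\alpha$-norm at most $K$. Let $h\ge\log(eD)$ and $0<\rho\le1$. Let $\mathcal Z$ be a set of at most $e^h$ unit vectors $z\in\mathbb C^D$, each with $\max_l\|z^l\|_2\le\rho$. Then for $t\ge1$, with probability at least $1-3e^{-t}$,
\[
\max_{z\in\mathcal Z}\bigl|\|\B z\|_2^2-m\bigr|
\lesssim\rho\sqrt{m(h+t)}+\rho^2\bigl(h\log^\beta(eDh)+t^{1+\beta}\bigr).
\]
\end{mytheo}

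\begin{proof}
Put $T=2\log(emD)$ and $p=h+t$.

\emph{Step 1: the large entries.}
For an entry $\xi$ write $w=|\xi/K|^\alpha$, so that $\E e^w\le2$ and $\xi^2=K^2w^{1+\beta}$. Call the entry \emph{large} if $w>T$, and \emph{small} otherwise. Let $W$ be the sum of $w$, and $R$ the sum of $\xi^2$, over all large entries. Since $\beta\ge0$, we have $R\le K^2W^{1+\beta}$. Each entry satisfies
\[
\E\exp\bigl(\tfrac12w\mathbf 1_{\{w>T\}}\bigr)\le1+e^{-T/2}\,\E e^w\le1+\frac1{mD},
\]
so $\E e^{W/2}\le e$ by independence. In particular $\Prob\{W>4t\}\le e^{1-2t}\le e^{-t}$. Hence
\begin{equation}\label{eq:R}
\E R\lesssim1,\qquad \Prob\{R>K^2(4t)^{1+\beta}\}\le e^{-t}.
\end{equation}

\emph{Step 2: removing them.}
Fix $z\in\mathcal Z$. Write the $k$-th coordinate of $\B z$ as $Y_k=Y_k'+Y_k''$, the contributions of the small and of the large entries of row $k$. Put $\sigma_k=\|z^l\|_2$ if this row belongs to $\Phi_l$. Then
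\[
\E|Y_k|^2=\sigma_k^2\le\rho^2,\qquad\sum_k\sigma_k^2=m .
\]
By Cauchy--Schwarz, $|Y_k''|^2\le\sigma_k^2R_k$, where $R_k$ is the part of $R$ coming from row $k$. Define
\begin{equation}\label{eq:cap}
U_k=\min\{|Y_k|^2,\,2|Y_k'|^2\},\qquad U(z)=\sum_kU_k .
\end{equation}
Since $|Y_k|^2\le2|Y_k'|^2+2|Y_k''|^2$, we have $0\le|Y_k|^2-U_k\le2\rho^2R_k$. Summing gives $0\le\|\B z\|_2^2-U(z)\le2\rho^2R$, and taking expectations gives $0\le m-\E U(z)\le2\rho^2\E R$. Therefore
\begin{equation}\label{eq:split}
\bigl|\|\B z\|_2^2-m\bigr|\le|U(z)-\E U(z)|+2\rho^2(R+\E R).
\end{equation}
The last term does not depend on $z$.

\emph{Step 3: a Chernoff bound.}
The first term of the minimum in \eqref{eq:cap} controls the variance of $U_k$, and the second controls its tail. Indeed, $\xi^2\mathbf 1_{\{w\le T\}}\le K^2T^\beta w$, so $\|\xi\mathbf 1_{\{w\le T\}}\|_{\psi_2}^2\le K^2T^\beta$. Also $|\E Y_k'|=|\E Y_k''|\le\rho(\E R)^{1/2}\lesssim\rho$. Lemma \ref{lem:sum} thus gives
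\[
\|Y_k\|_{L_8}\lesssim\sigma_k,\qquad\|Y_k'\|_{\psi_2}^2\le C_1\rho^2T^\beta .
\]
Let $|\lambda|\le\lambda_0:=(4C_1\rho^2T^\beta)^{-1}$. By $e^v\le1+v+v^2e^{|v|}$ and Cauchy--Schwarz,
\begin{align*}
\E e^{\lambda U_k}
&\le1+\lambda\E U_k+\lambda^2\bigl(\E|Y_k|^8\bigr)^{1/2}\bigl(\E e^{4|\lambda||Y_k'|^2}\bigr)^{1/2}\\
&\le\exp\bigl(\lambda\E U_k+C_2\lambda^2\sigma_k^4\bigr).
\end{align*}
The $U_k$ depend on different rows, so they are independent, and $\sum_k\sigma_k^4\le\rho^2m$. For $0<\lambda\le\lambda_0$, Markov's inequality applied with $\pm\lambda$ yields
\[
\Prob\bigl\{|U(z)-\E U(z)|>p/\lambda+C_2\lambda\rho^2m\bigr\}\le2e^{-p}.
\]
Take $\lambda=\min\{\lambda_0,\sqrt{p/(\rho^2m)}\}$ and a union bound over $\mathcal Z$. Together with \eqref{eq:R} and \eqref{eq:split}, this shows that with probability at least $1-3e^{-t}$,
\begin{equation}\label{eq:almost}
\max_{z\in\mathcal Z}\bigl|\|\B z\|_2^2-m\bigr|\lesssim\rho\sqrt{mp}+\rho^2pT^\beta+\rho^2t^{1+\beta}.
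\end{equation}

It remains to remove $m$ from $T$. Since $T/2=\log(eDp)+\log(m/p)$, we have $T^\beta\lesssim\log^\beta(eDp)+\sqrt{m/p}$. If $t\le h$, then $p\le2h$. If $t>h$, then $p\le2t$ and $\log(eDp)\le h+\log(2t)\le2t$. In both cases
\[
pT^\beta\lesssim h\log^\beta(eDh)+t^{1+\beta}+\sqrt{mp}.
\]
Insert this in \eqref{eq:almost} and use $\rho^2\le\rho$.
\end{proof}

\subsection{The group-RIP for block diagonal matrices}
We use the setting of \cite{KBM,CDD}. Let $\mathcal S=\{\mathcal S_1,\dots,\mathcal S_G\}$ be a partition of $\{1,\dots,D\}$ into nonempty groups, let $g$ be the largest size of a group, and let $1\le s\le G$. Denote by $\Omega$ the set of unit vectors in $\mathbb C^D$ supported on at most $s$ groups. Fix a unitary matrix $\Psi\in\mathbb C^{D\times D}$.

\begin{mydef}
The group restricted isometry constant of order $s$ of $m^{-1/2}\B\Psi$ is
\[
\delta_s=\sup_{x\in\Omega}\bigl|m^{-1}\|\B\Psi x\|_2^2-1\bigr|.
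\]
\end{mydef}

Let $u_1,\dots,u_D$ be the rows of $\Psi$, and let $(u_i)_{\mathcal S_j}$ be the restriction of $u_i$ to $\mathcal S_j$. Put
\[
\mu_{\mathcal S}=\min\Bigl\{\sqrt d\max_{i,j}\|(u_i)_{\mathcal S_j}\|_2,\,1\Bigr\},\qquad
\rho=\sup_{x\in\Omega}\max_l\|(\Psi x)^l\|_2 .
\]
For $x\in\Omega$, the vector $\Psi x$ has length one, and by Cauchy--Schwarz each of its coordinates has modulus at most $\sqrt s\max_{i,j}\|(u_i)_{\mathcal S_j}\|_2$. A block has $d$ coordinates, so
\begin{equation}\label{eq:rho}
\rho^2\le\min\{1,\,s\mu_{\mathcal S}^2\}.
\end{equation}

Theorem 3.3 of \cite{CDD} states that, for $\varphi$-sub-Gaussian entries, $\Prob\{\delta_s\le\delta\}\ge1-\eta$ whenever
\begin{equation}\label{eq:CDD}
m\ge C\delta^{-2}\bigl(Q+\log(1/\eta)\bigr),
\end{equation}
where
\[
Q=s^2\mu_{\mathcal S}^2\log^2(eD)\bigl(\log^2G+g^2\log^2(es/\mu_{\mathcal S})\bigr).
\]
We have inserted a factor $e$ in two logarithms. For $s\ge2$ this changes only the constant.\footnote{For $s=1$ some such convention is needed. Otherwise, for $L=1$, $\Psi=I$ and two groups of size $D/2$, the condition would allow $m$ of order $\log^2D$, although $\delta_1\ge1$ whenever $m<D/2$.} Our bound is expressed through
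\[
H=sg+s\log(eG/s).
\]

\begin{mytheo}\label{thm:rip}
Let $0<\alpha\le2$, and suppose that the entries have $\psi_\alpha$-norm at most $K$. Let $\delta,\eta\in(0,1)$. Then $\Prob\{\delta_s\le\delta\}\ge1-\eta$, provided that
\begin{equation}\label{eq:main}
m\ge C\rho^2\left[\frac{H+\log(1/\eta)}{\delta^2}+\frac{H\log^{2/\alpha-1}(eD)+\log^{2/\alpha}(1/\eta)}{\delta}\right].
\end{equation}
\end{mytheo}

\begin{proof}
For each choice of $s$ groups, apply Lemma \ref{lem:net} to the corresponding principal submatrix of $m^{-1}\Psi^*\B^\top\B\Psi-I$. The union of the nets is a deterministic set $\mathcal N\subset\Omega$ with
\[
|\mathcal N|\le\binom Gs9^{2sg}\le e^{5H},\qquad
\delta_s\le\frac2m\max_{x\in\mathcal N}\bigl|\|\B\Psi x\|_2^2-m\bigr|.
\]
From $D\le gG$ and $\log(eG)\le s\log(eG/s)\le G$ we get $\log(eD)\le H\le2D^2$. Apply Theorem \ref{thm:finite} with $\mathcal Z=\Psi\mathcal N$, $h=5H$ and $t=\log(3/\eta)$. With probability at least $1-\eta$,
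\[
\delta_s\lesssim\rho\sqrt{\frac{H+t}m}+\frac{\rho^2}m\bigl(H\log^\beta(eD)+t^{1+\beta}\bigr).
\]
Since $H\ge1$, the summand $\log3$ in $t$ affects only the constant. So \eqref{eq:main}, with $C$ large enough, gives $\delta_s\le\delta$ on this event.
\end{proof}

The theorem of Chen, Dai and Ding, in its corrected form, follows at once.

\begin{mycor}\label{cor:CDD}
Suppose that the entries are $\varphi$-sub-Gaussian with norm at most $\tau$, and let $\delta,\eta\in(0,1)$. Then $\Prob\{\delta_s\le\delta\}\ge1-\eta$, provided that
\begin{equation}\label{eq:corrected}
m\ge C\Bigl[\delta^{-2}\bigl(Q+\log(1/\eta)\bigr)+\delta^{-1}\rho^2\log^2(1/\eta)\Bigr],
\end{equation}
where $C$ depends only on $\tau$ and $\varphi(1)$. Condition \eqref{eq:CDD} alone suffices in each of the following cases:
\begin{enumerate}
\item[(a)] the entries have $\psi_2$-norm at most $K$ (with $C$ depending on $K$);
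\item[(b)] $\log(1/\eta)\le\sqrt s\,(g+\log G)\log(eD)$, which includes all $\eta\ge D^{-\log D}$.
\end{enumerate}
\end{mycor}

\begin{proof}
By \eqref{eq:rho} we have $\rho\le1$ and
\begin{equation}\label{eq:compare}
\rho^2H\log(eD)\le s^2\mu_{\mathcal S}^2(g+1+\log G)\log(eD)\le3Q.
\end{equation}
Hence Lemma \ref{lem:phi} and Theorem \ref{thm:rip} with $\alpha=1$ give the first assertion, and Theorem \ref{thm:rip} with $\alpha=2$ gives (a). In case (b), \eqref{eq:rho} gives $\rho^2\log^2(1/\eta)\le2Q$, so the last term of \eqref{eq:corrected} is absorbed.
\end{proof}

\begin{myrem}
The proof shows that $Q$ in \eqref{eq:corrected} may be replaced by
\[
\min\{s,\,s^2\mu_{\mathcal S}^2\}\,\bigl(g+\log(eG/s)\bigr)\log(eD),
\]
which is linear in $g$ and, when $\mu_{\mathcal S}$ is of order one, at most linear in $s$. For $L=g=1$, $s\le\sqrt D$ and fixed $\delta,\eta$, condition \eqref{eq:main} has the order $s\log^{2/\alpha}(eD/s)$ obtained for $1\le\alpha\le2$ by Adamczak et al.\ \cite{ALPT}. For sub-Gaussian entries and small $\mu_{\mathcal S}$, the chaining bound of \cite{KBM} has a better dependence on $s$ than either \eqref{eq:CDD} or \eqref{eq:main}.
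\end{myrem}

\subsection{The dependence on the failure probability}
This subsection is not used in the proofs above. The tail bound in \cite[Corollary 3.1]{CDD}, applied to a deviation of order $\delta m$, contains the term $\exp(-c\sqrt{\delta m}/\rho)$. Making it smaller than $\eta$ leads to the last term of \eqref{eq:corrected}. We show that no argument can remove that term.

\begin{myprop}\label{prop:lower}
Let $L=1$, $D=G=s=2$ and $\Psi=I$, so that $\rho=1$ and $Q$ is an absolute constant. Let the entries be independent copies of a centered variable $\xi$ of variance one.
\begin{enumerate}
\item[(i)] Suppose that \eqref{eq:CDD}, with a constant that may depend on the law of $\xi$, implies $\Prob\{\delta_s\le\delta\}\ge1-\eta$ for all $m,\delta,\eta$. Then $\xi$ is sub-Gaussian.
\item[(ii)] Let $1<\alpha<2$, and let $\xi$ be symmetric with $\Prob\{|\xi|>u\}=e^{-bu^\alpha}$, where $b$ is chosen to make the variance one. Then $\xi$ is $\varphi$-sub-Gaussian for $\varphi(x)=x^2+|x|^{\alpha/(\alpha-1)}$, and there is $c=c(\alpha)>0$ such that for all $m$ and $\delta$,
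\[
\Prob\{\delta_s>\delta\}\ge c\exp\bigl(-b(1+\delta m)^{\alpha/2}\bigr).
\]
\end{enumerate}
\end{myprop}

\begin{proof}
Let $\xi_1,\dots,\xi_m$ be the first column of $\B$. Then $m\delta_s\ge\sum_i(\xi_i^2-1)$.

(i) For all large $m$, condition \eqref{eq:CDD} holds with $\delta=1/2$ and $\eta=e^{-m/(8C)}$. For these $m$ we get $\Prob\{\xi^2>2m\}\le\Prob\{\delta_s>1/2\}\le e^{-m/(8C)}$, so $\xi$ is sub-Gaussian.

(ii) Put $K=\|\xi\|_{\psi_\alpha}<\infty$ and $q=\alpha/(\alpha-1)$. Young's inequality $|\lambda\xi|\le|\xi/K|^\alpha+|K\lambda|^q$ gives $\E e^{\lambda\xi}\le2e^{|K\lambda|^q}$, which we use for $|\lambda|\ge1$. For $|\lambda|\le1$ we have $\E e^{\lambda\xi}\le1+\lambda^2\E(\xi^2e^{|\xi|})$. So $\E e^{\lambda\xi}\le e^{\varphi(\tau\lambda)}$ for all $\lambda$ if $\tau$ is large enough. By independence,
\[
\Prob\{\delta_s>\delta\}\ge\Prob\{\xi_1^2>1+\delta m\}\;\Prob\Bigl\{\sum_{i=2}^m(\xi_i^2-1)\ge0\Bigr\}.
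\]
The last factor is positive for every $m$, and tends to $1/2$ by the central limit theorem. It is therefore bounded below.
\end{proof}

By (i) and Corollary \ref{cor:CDD}(a), the sub-Gaussian laws are exactly the laws of the entries for which \eqref{eq:CDD} is always sufficient. The function $\varphi$ in (ii) is an $N$-function satisfying the $Q$-condition, and in that example $m$ must be at least of order $\delta^{-1}\log^{2/\alpha}(1/\eta)$ when $\eta$ is small. This matches the last term of \eqref{eq:main}. Since $\alpha$ can be arbitrarily close to $1$, no power of $\log(1/\eta)$ smaller than $2$ makes \eqref{eq:corrected} sufficient for every $\varphi$.

\end{document}
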